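# The Perception-Distortion Tradeoff Under a Query Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blau and Michaeli showed that perfect perceptual quality costs at most a factor of 2 (3 dB) in mean-square error (MSE). Their estimator requires the full posterior distribution. In this paper, we determine what replaces this factor for an algorithm that is given the exact minimum-MSE estimator, but otherwise sees the image distribution only through $T$ queries. It may query training pairs, a diffusion model at any noise level, and a fixed finite panel of real-vs.-fake observers. For $n$-pixel images, we prove that holding the observers' advantage to $P\in(0,1)$ multiplies the MSE, in the worst case, by
$$(1-P+o(1))\,\frac{n}{\ln T}.$$
This holds whenever $T\to\infty$, $\ln T=o(n)$, and the permitted average error $\eta$ of the diffusion model tends to zero more slowly than every power of $1/T$. The lower bound needs no complexity assumption and already holds for inpainting. The upper bound is attained by minimizing a GAN loss over noised and denoised copies of the minimum-MSE estimate. For the ideal (total-variation) observer, with $T$ and $1/\eta$ polynomial in $n$, we show that the factor is between order $n/\ln n$ and order $n$.

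## 1 Introduction

Restoration algorithms that produce natural-looking images tend to have higher distortion than algorithms trained for accuracy alone. Blau and Michaeli [1] explained this tradeoff and also bounded it. If $D_{\min}$ is the minimum MSE (MMSE), then a draw from the posterior has the distribution of natural images and has MSE $2D_{\min}$. Perceptual quality therefore never costs more than 3 dB.

This bound says that a good estimator exists. It does not say whether one can be built from the tools that are usually at hand: a regression network that approximates the MMSE estimator, a generative model of clean images, some discriminators, and training data. Posterior sampling with a diffusion prior is intractable in general [7], but this does not settle the matter. Many estimators other than the posterior sampler have perfect perceptual quality, and the MMSE estimate is already close to the original image.

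In this paper, we find the worst-case price of perceptual quality for algorithms that use these tools as black boxes. In the regime stated in the abstract, the price with $T$ queries is $(1-P+o(1))\,n/\ln T$, including the leading constant. It grows almost linearly with the number of pixels for polynomial budgets, and each saving of 3 dB requires squaring the budget.

The result has two parts. First, we construct inpainting tasks in which every input has valid completions at squared distance $D_{\min}$ from its MMSE estimate. With high probability, every valid image that an algorithm finds is farther away, by a factor of about $n/\ln T$ in squared distance. Second, we give one algorithm that does no worse than this on any task.

These are worst-case statements about query complexity, and our hard distributions are not models of photographs. They show that any guarantee near 3 dB for such algorithms must rely on further properties of the images or of the model.

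## 2 Perceptual quality and computation

### 2.1 The price of perceptual quality

The factor 2 is Theorem 3 of [1], which also proposes GAN losses as a way to approach the optimal tradeoff. Freirich et al. [2] showed that the best estimator with perfect perceptual quality applies an optimal transport plan to the MMSE estimate. Neither result restricts access to the distributions involved.

### 2.2 Restoration from an initial estimate

Posterior-mean rectified flow [3] learns an approximation to this transport. Other methods add noise to an initial estimate and remove it with a diffusion model [4], [5]. Searching among diffusion outputs with a verifier is also common [6]. Our algorithms use these last two ideas. Our contribution there is a guarantee relative to $D_{\min}$ for every task, and a matching lower bound.

### 2.3 Lower bounds for diffusion models

Gupta et al. [7] proved that posterior sampling from a diffusion prior takes superpolynomial time if one-way functions exist. Parulekar et al. [8] gave tractable relaxations of that sampling problem. The lower bound of [7] concerns posterior samplers and does not supply the MMSE estimator. Ours supplies it, applies to all estimators, and determines how much distortion must be paid. From [7] we borrow the idea of a two-part image, in which the link between the parts is erased by strong noise.

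Random codebooks with a critical noise level underlie recent query lower bounds for *unconditional* diffusion sampling [9], [10]. We also use such a codebook, although in our setting an unconditional sample costs a single query.

## 3 Problem formulation

Let $X\in\mathbb R^n$ be an image with finite second moment, and let $Y$ be its degraded version. Write
$$x^*(y)=\mathbb E[X|Y=y],\qquad X^*=x^*(Y),\qquad D_{\min}=\mathbb E\|X-X^*\|^2>0 .$$
An estimate $\hat X$ is independent of $X$ given $Y$, so
$$\mathbb E\|X-\hat X\|^2=D_{\min}+\mathbb E\|\hat X-X^*\|^2. \tag{1}$$
Throughout, $N$ is an independent standard Gaussian vector and $\varphi_\sigma$ is the density of $\sigma N$.

### 3.1 Observers

An observer is a function $h:\mathbb R^n\to[0,1]$, the probability of declaring an image real. For a panel $\mathcal H$ of $k$ observers, the perceptual index is
$$d_{\mathcal H}(p_X,p_{\hat X})=\max_{h\in\mathcal H}\big|\mathbb E h(X)-\mathbb E h(\hat X)\big|.$$
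The best member of the panel, or its negation, wins the real-vs.-fake test with probability $\frac12+\frac12d_{\mathcal H}$. Allowing all observers gives the total-variation distance used in [1], so $d_{\mathcal H}\le d_{\rm TV}$.

### 3.2 Diffusion models

A diffusion model started at a noisy image produces a plausible clean image. We count this whole reverse process as one query.

**Definition 1.** A randomized map $\mathsf R(z,\sigma)$ is an *$\eta$-accurate diffusion model* for $p_X$ if, for every $\sigma>0$ and $Z=X+\sigma N$,
$$d_{\rm TV}\big(p_{\mathsf R(Z,\sigma),Z},\;p_{X,Z}\big)\le\eta .$$

As in [7], accuracy is measured on average over noisy images. Nothing more is assumed about atypical inputs.

### 3.3 Algorithms

An *instance* consists of a distribution $p_{X,Y}$, an $\eta$-accurate diffusion model, and a panel of $k$ observers.

**Definition 2.** A *$T$-query algorithm* receives $Y$, the function $x^*$, and the number $D_{\min}$. It learns about the instance only through at most $T$ adaptive queries, each of which returns one of the following:

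1. a fresh training pair drawn from $p_{X,Y}$;
2. a fresh draw of $\mathsf R(z,\sigma)$, for any chosen $z$ and $\sigma$;
3. the scores $(h(x))_{h\in\mathcal H}$, for any chosen $x$.

It then outputs $\hat X$.

Computation between queries is unrestricted. The distribution of $\hat X$ includes the randomness of the algorithm and of all answers.

## 4 The tradeoff under a query budget

**Definition 3.** The *price of perceptual quality* $C_{\eta,k}(n,T,P)$ is the infimum of all $C$ for which some $T$-query algorithm satisfies, on every instance,
$$d_{\mathcal H}(p_X,p_{\hat X})\le P\qquad\text{and}\qquad \mathbb E\|X-\hat X\|^2\le C\,D_{\min}.$$

With unrestricted knowledge of $p_{X,Y}$, the corresponding price is at most 2. Our main result gives its value under a budget.

**Theorem 1.** *Fix $P\in(0,1)$ and $k\ge1$. As $n\to\infty$, let $T\to\infty$ and $\eta\to0$, with $\ln T=o(n)$ and $\ln(1/\eta)=o(\ln T)$. Then*
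$$C_{\eta,k}(n,T,P)=(1-P+o(1))\,\frac n{\ln T}.$$

The lower bound follows from Theorem 2 below, by repeating its observer $k$ times. The upper bound is derived from Theorem 4 in Section 5.

### 4.1 Bounding the price from below

The lower bound also covers more accurate diffusion models (see proof in Appendix A).

**Theorem 2.** *As $n\to\infty$, let $T\to\infty$ and $\eta\in(0,1)$ satisfy*
$$t:=\Big(\sqrt{\ln T}+\sqrt{\ln(1/\eta)}\Big)^2=o(n).$$
*For every $T$-query algorithm there is an instance with one observer on which*
$$\mathbb E\|X-\hat X\|^2\ \ge\ \big(1-d_{\mathcal H}(p_X,p_{\hat X})-o(1)\big)\,\frac nt\,D_{\min}.$$
*The $o(1)$ term does not depend on the algorithm. The degradation erases a fixed set of $o(n)$ pixels, and the MMSE estimator fills them with zeros.*

Thus the difficulty remains when the degradation is known and the MMSE estimator is linear.

### 4.2 The ideal observer

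Since $d_{\mathcal H}\le d_{\rm TV}$, Theorem 2 also holds for the total-variation index. In the other direction, a single diffusion query suffices for a price of order $n$ (see proof in Appendix B).

**Theorem 3.** *For every $P\in(0,1)$ and $c>0$, there is a one-query algorithm that satisfies, on every instance,*
$$d_{\rm TV}(p_X,p_{\hat X})\le P+\eta+e^{-c^2/2},\qquad \mathbb E\|X-\hat X\|^2\le\Big(1+\frac{(\sqrt n+c/2)^2}{P}\Big)D_{\min}.$$

When $T$ and $1/\eta$ are fixed positive powers of $n$, the price of any fixed total-variation index in $(0,1)$ is therefore $\Omega(n/\ln n)$ and $O(n)$. We do not close this logarithmic gap.

### 4.3 Connection to channel coding

The constant in Theorem 1 has an informal explanation in terms of the Gaussian channel [11]. In noise of variance $\sigma^2$ per pixel, a signal of energy $D_{\min}$ can carry up to $D_{\min}/2\sigma^2$ nats. Guessing it takes about $e^{D_{\min}/2\sigma^2}$ attempts. An algorithm with $T$ attempts must therefore work at a noise level of at least $\sigma^2\approx D_{\min}/(2\ln T)$.

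Adding this noise moves an image by squared distance $n\sigma^2$. If the valid images form a code whose rate exceeds capacity, denoising can move it by as much again. The total is $2n\sigma^2\approx(n/\ln T)D_{\min}$. A similar balance gives the factor $\sqrt{n/\log n}$ in the lattice protocol of Goldreich and Goldwasser [12].

## 5 Attaining the bound with a GAN loss

For a degraded image $y$, we form a *list* of candidate reconstructions. It contains $x^*(y)$ and many outputs $\mathsf R(x^*(y)+\sigma N,\sigma)$, at several noise levels. The algorithm chooses from this list as follows.

1. Draw $Q-1$ degraded training images and insert the input among them at a uniformly random position. Call the result $Y_1,\dots,Y_Q$.
2. Build a list for each $Y_i$, and draw $Q$ further clean images $X_1^\circ,\dots,X_Q^\circ$.
3. Choose one $\hat x_i$ from each list to minimize
$$\Phi=\frac1Q\sum_{i}\|\hat x_i-x^*(Y_i)\|^2+\lambda\max_{h\in\mathcal H}\Big|\frac1Q\sum_i\big(h(\hat x_i)-h(X_i^\circ)\big)\Big|, \tag{2}$$
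breaking ties by a fixed rule.
4. Output the choice made for the input.

By (1), the objective (2) is an empirical form of the distortion-plus-adversarial loss studied in [1]. The parameters and the proof of the next theorem are in Appendix C.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and $k\ge1$ there are $\eta_0>0$ and $T_0$, independent of $n$, with the following property. If $\eta\le\eta_0$ and $T\ge T_0$, the algorithm makes at most $T$ queries and satisfies, on every instance,*
$$d_{\mathcal H}(p_X,p_{\hat X})\le\varepsilon,\qquad \mathbb E\|\hat X-X^*\|^2\le(1+\varepsilon)\Big(1+\sqrt{\frac n{\ln T}}\Big)^2D_{\min}.$$

To reach an index $P>\varepsilon$, output $X^*$ with probability $P-\varepsilon$ and run the algorithm otherwise. The index is then at most $P$, and (1) gives
$$C_{\eta,k}(n,T,P)\le1+(1-P+\varepsilon)(1+\varepsilon)\Big(1+\sqrt{\frac n{\ln T}}\Big)^2 .$$
Since $\varepsilon$ is arbitrary, this proves the upper bound in Theorem 1. It also shows that a budget exponential in $n$ restores a constant price.

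## 6 Conclusion

The 3 dB bound does not extend to black-box algorithms with a subexponential budget, even when they are given the exact MMSE estimator. In the regime of Theorem 1, the worst-case factor is $(1-P+o(1))\,n/\ln T$, and a nonadaptive search around the MMSE estimate attains it. Two cases remain open. One is the exact price for the ideal observer. The other is a diffusion model that is exact on all inputs ($\eta=0$), to which our lower bound does not apply.

## Appendix A: Proof of Theorem 2

We use three standard facts.

- **(F1)** If $f$ is $c$-Lipschitz, then $\operatorname{Var}f(N)\le c^2$, and each tail of $f(N)-\mathbb Ef(N)$ beyond $x$ has probability at most $e^{-x^2/2c^2}$ [13].
- **(F2)** If $\theta$ is uniform on the unit sphere of $\mathbb R^\ell$ and $e$ is a unit vector, then $\mathbb P(\langle\theta,e\rangle\ge x)\le e^{-\ell x^2/2}$ for $x\ge 0$ [14].
- **(F3)** A ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi eR^2/m)^{m/2}$.

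We first construct a random instance. Lemma 1 shows that its diffusion model is accurate. Lemmas 2 and 3 show that an algorithm is unlikely to find any valid image near the original. An averaging argument then fixes the instance.

### A.1 The instance

Fix an integer $a\ge10$ and put $\gamma=a^{-2}$. Asymptotic notation refers to $n\to\infty$ with $a$ fixed. Set
$$\ell=\lceil\sqrt{nt}\,\rceil,\qquad m=n-\ell,\qquad K=a^m,$$
$$r=(1+7\gamma)\sqrt{2t},\qquad \tau=(1+\gamma)\sqrt{2\ln T},\qquad \rho=(1-3\sqrt\gamma)\sqrt{2m}.$$
Note that $t=o(\ell)$ and $\ell=o(n)$.

**Images.** Independently for $i=1,\dots,K$, draw a *tag* $w_i$ uniformly from the sphere of radius $r$ in $\mathbb R^\ell$, and an independent *body* $b_i\sim q=\mathcal N(0,a^2I_m)$. Given this codebook, $X$ is uniform on the $2K$ images $(\pm w_i,b_i)$, and $Y$ is its body. The bodies are almost surely distinct. Hence we may take $x^*(y)=(0,y)$, and $D_{\min}=r^2$. Neither reveals anything about the codebook.

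**Observer.** Let $h(x)=1$ if $x$ is within distance $r/2$ of one of the $2K$ images, and $h(x)=0$ otherwise.

**Diffusion model.** Consider a query $(z,\sigma)$ with $z=(u,s)\in\mathbb R^\ell\times\mathbb R^m$. Put
$$\alpha=\frac1{1+\gamma\sigma^2},\qquad v=\alpha\sigma^2 .$$
Under the prior $q$, a noisy body has density $q*\varphi_\sigma$, and the posterior given $s$ is $q_s=\mathcal N(\alpha s,vI_m)$. Define
$$\Lambda_i=\frac{\varphi_\sigma(s-b_i)}{(q*\varphi_\sigma)(s)}=\frac{q_s(b_i)}{q(b_i)},\qquad H=\max\Big\{K,\ e^{-\gamma m}\max_j\Lambda_j\Big\}.$$
Explicitly,
$$\ln\frac{\Lambda_i}K+\frac m2\ln v=\frac{\|b_i\|^2}{2a^2}-\frac{\|b_i-\alpha s\|^2}{2v}. \tag{3}$$

At each query, every image $x=(w,b_i)$, $w=\pm w_i$, receives a fresh independent clock $\xi_x\sim{\rm Exp}(1)$. The image is *eligible* if all of the following hold:

- **(a)** $\big|\ln(\Lambda_i/K)+\frac m2\ln v\big|\le\gamma m$;
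- **(b)** if $v\ge e^{-4\gamma}$, then $\xi_x\le e^{\gamma m}\Lambda_i/H$;
- **(c)** if $v\le e^{6\gamma}$, then $\langle u,w\rangle>\tau r\|u\|/\sqrt\ell$.

The model $\mathsf R$ returns the eligible image that minimizes $\xi_x/\varphi_\sigma(z-x)$. It returns $0$ if no image is eligible.

Call the codebook *good* if its bodies are distinct and at most a fraction $\eta/4$ of them violate
$$\big|\|b_i/a\|^2-m\big|\le\gamma m/2. \tag{4}$$
Each body violates (4) with probability $e^{-\Omega(m)}=o(\eta)$. By Markov's inequality, the codebook is good with probability $1-o(1)$.

### A.2 Accuracy of the model

**Lemma 1.** *For large $n$ and every good codebook, $\mathsf R$ is $\eta$-accurate.*

*Proof.* Fix $\sigma$. All bounds below are uniform in $\sigma$.

Let $\pi(x|z)\propto\varphi_\sigma(z-x)$ be the true posterior on the $2K$ images. By the standard property of competing exponential clocks, the minimizer of $\xi_x/\pi(x|z)$ over *all* images has distribution $\pi(\cdot|z)$. The minimum is ${\rm Exp}(1)$ and is independent of the minimizer. If this minimizer is eligible, $\mathsf R$ returns it.

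It therefore suffices to consider
$$X=(W,b_I)\sim p_X,\qquad Z=(U,S)=X+\sigma(N',N''),\qquad \xi_X=\zeta\,\pi(X|Z),$$
with an independent $\zeta\sim{\rm Exp}(1)$, and to show that $X$ is eligible with probability at least $1-\eta$.

*Condition (a).* Put $\beta=b_I/a$. Then $(b_I-\alpha S)/\sqrt v=\sqrt{1-\alpha}\,\beta-\sqrt\alpha\,N''$, so the right side of (3) equals
$$\frac\alpha2\big(\|\beta\|^2-\|N''\|^2\big)+\sqrt{\alpha(1-\alpha)}\,\langle\beta,N''\rangle .$$
Its absolute value is at most $\gamma m$ when $b_I$ satisfies (4), $|\|N''\|^2-m|\le\gamma m/2$, and $|\langle\beta,N''\rangle|\le\gamma m$. Thus (a) fails with probability at most $\eta/4+e^{-\Omega(m)}$.

*Condition (b).* Here $\sigma^2\ge v\ge e^{-4\gamma}$. Given $S$ alone, the posterior probability of $X$ is $\Lambda_I/(2\sum_j\Lambda_j)$. By Bayes' rule,
$$\frac{\xi_XH}{\Lambda_I}=\zeta\cdot\frac{H}{2\sum_j\Lambda_j}\cdot\frac{\varphi_\sigma(U)}{p_{U|S}(U|S)}\cdot\frac{\varphi_\sigma(U-W)}{\varphi_\sigma(U)} .$$
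The first and third factors have mean 1. The density of $S$ is $(q*\varphi_\sigma)\sum_j\Lambda_j/K$, so $\mathbb E[K/\sum_j\Lambda_j]=1$. Since $H\le K+\sum_j\Lambda_j$, the second factor has mean at most 1. The fourth has mean $e^{r^2/\sigma^2}=e^{o(m)}$.

By Markov's inequality, each factor exceeds $e^{\gamma m/4}$ with probability $e^{-\Omega(m)}$. Thus (b) fails with probability $e^{-\Omega(m)}$.

*Condition (c).* Here $\sigma^2=v/(1-\gamma v)\le1+8\gamma$, so $\sigma\le1+4\gamma$. By the Gaussian tail bound, with probability at least $1-\eta/2$,
$$\frac{\langle U,W\rangle}r\ge r-\sigma\sqrt{2\ln(1/\eta)}\ge(1+7\gamma)\sqrt{2\ln T}>(1+5\gamma)\tau .$$
By (F1) and $r=o(\sqrt\ell)$, we have $\|U\|\le r+\sigma\|N'\|\le(1+5\gamma)\sqrt\ell$ except with probability $e^{-\Omega(\ell)}$. These two bounds imply (c).

The total failure probability is at most $3\eta/4+e^{-\Omega(\ell)}$. This is at most $\eta$, because $\ln(1/\eta)\le t=o(\ell)$. ∎

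### A.3 Nearby images are hard to find

Let $A\subset\mathbb R^m$ be the ball of radius $\rho$ around $b_1$. The next lemma shows that a query which does not strongly favor $b_1$ puts little posterior mass on $A$.

**Lemma 2.** *Suppose that $m\ge1/\gamma$, $\|b_1\|^2\ge(1-\gamma)a^2m$, $v\ge e^{-4\gamma}$, and $\Lambda_1\le Ke^{3\gamma m}$. Then $q_s(A)\le e^{-2\gamma m}$.*

*Proof.* By (3), $\|b_1-\alpha s\|^2\ge mv(1-7\gamma-\ln v)$. Let
$$f=\|\alpha s+\sqrt vN-b_1\|,\qquad g(v)=\max\{2-\ln v,\,1\}.$$
Then $\mathbb Ef^2=\|b_1-\alpha s\|^2+mv\ge mv(g(v)-7\gamma)$. By (F1), $\operatorname{Var}f\le v\le\gamma mv$. Since $g\ge1$, it follows that $(\mathbb Ef)^2\ge(1-8\gamma)\,mv\,g(v)$.

The function $vg(v)$ is nondecreasing, so $vg(v)\ge2e^{-4\gamma}$. Using $\gamma\le1/100$, we obtain
$$\mathbb Ef-2\sqrt{\gamma mv}\ \ge\ \sqrt{mvg(v)}\,(1-8\gamma-2\sqrt\gamma)\ \ge\ \sqrt{2m}\,(1-10\gamma-2\sqrt\gamma)\ \ge\ \rho .$$
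Now (F1) gives $q_s(A)=\mathbb P(f\le\rho)\le e^{-2\gamma m}$. ∎

**Lemma 3.** *Averaged over the random codebook, and uniformly over $T$-query algorithms,*
$$\mathbb P\big(h(\hat X)=1\ \text{ and }\ \|\hat X-X\|<\rho-r/2\big)=o(1). \tag{5}$$

*Proof.* By symmetry, assume that $Y=b_1$. Regard the output $\hat X$ as one more observer query, so there are at most $T+1$ queries. Say that a query *touches* index $j$ in the following cases:

- it is a training query that draws index $j$;
- it is an observer query within distance $r/2$ of one of $(\pm w_j,b_j)$;
- it is a diffusion query at which one of $(\pm w_j,b_j)$ is eligible.

On the event in (5), some index $j$ with $b_j\in A$ is touched. We bound the probability of this by comparing the real run with modified runs. All runs use the same codebook, coins, clocks and training draws. Touching always refers to the rules of the real instance.

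*Index 1.* In the modified run, the observer and the diffusion model disregard the two images of index 1, although $b_1$ still enters $H$. A training query that draws index 1 receives a fixed dummy answer. The queries of this run are independent of $w_1$. They agree with the real queries up to and including the first one that touches index 1.

It is therefore enough to bound the touching probability for a query independent of $w_1$.

- For a training query, it is $1/K$.
- For an observer query, the tag part must make an angle of at most $30^\circ$ with $\pm w_1$. By (F2), the probability is at most $2e^{-3\ell/8}$.
- For a diffusion query with $v\le e^{6\gamma}$, condition (c) and (F2) give at most $2e^{-\tau^2/2}=2T^{-(1+\gamma)^2}$.
- For a diffusion query with $v>e^{6\gamma}$, condition (a) forces $\Lambda_1\le Ke^{-2\gamma m}$. Then (b) requires a clock of at most $e^{-\gamma m}$, so the probability is at most $2e^{-\gamma m}$.

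Each bound is $o(1/T)$. Hence index 1 is touched with probability $o(1)$.

*Indices $j\ne1$.* Condition on $b_1$, and assume $\|b_1\|^2\ge(1-\gamma)a^2m$, which holds with probability $1-o(1)$. Call $j$ *heavy* at a diffusion query if $\Lambda_j\ge Ke^{\gamma m}$.

Modify the run by disregarding index $j$ in the same way, and also removing it from the maximum in $H$. The queries of this run are independent of $(w_j,b_j)$. Removing an index that is not heavy leaves $H$ unchanged. Thus these queries agree with the real ones up to and including the first query at which $j$ is touched or heavy.

Fix a query of the modified run. We bound the probability that $b_j\in A$ and that $j$ is touched or heavy at this query. By (F3), a ball of radius $R$ has $q$-measure at most $(eR^2/m)^{m/2}/K$.

- For a training query, the probability is $q(A)/K\le(2e\gamma)^{m/2}/K\le e^{-\gamma m}/K$.
- For an observer query, $b_j$ must lie in a given ball of radius $r/2=o(\sqrt m)$. For large $n$, the probability is at most $e^{-\gamma m}/K$.
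- For a diffusion query, $\mathbb E\Lambda_j=1$, so $j$ is heavy with probability at most $e^{-\gamma m}/K$.

It remains to treat a diffusion query that touches $j$ while $j$ is not heavy. If $v<e^{-4\gamma}$, condition (a) makes this impossible. Otherwise (b) applies. Since $\mathbb E[\Lambda_j\mathbf 1_{b_j\in A}]=q_s(A)$, the probability is at most
$$\frac{2e^{\gamma m}\,q_s(A)}{\max\{K,\ e^{-\gamma m}\Lambda_1\}}\le\frac{2e^{-\gamma m}}K .$$
The last inequality is immediate when $\Lambda_1>Ke^{3\gamma m}$, and follows from Lemma 2 otherwise.

Summing over queries and over $j\neq1$ gives at most $3(T+1)e^{-\gamma m}=o(1)$. ∎

### A.4 Completing the proof

The codebook is good with probability $1-o(1)$, so (5) holds for some fixed good codebook. By Lemma 1, this codebook defines a valid instance. Since $h(X)=1$ always, $\mathbb P(h(\hat X)=1)=1-d_{\mathcal H}$. Therefore
$$\mathbb E\|X-\hat X\|^2\ge(1-d_{\mathcal H}-o(1))\,(\rho-r/2)^2 .$$
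Finally,
$$\frac{(\rho-r/2)^2}{D_{\min}}=(1+o(1))\,\frac{(1-3\sqrt\gamma)^2}{(1+7\gamma)^2}\cdot\frac nt .$$
This holds for every fixed $a$, uniformly over algorithms. Letting $a\to\infty$ slowly enough proves the theorem. ∎

## Appendix B: Proof of Theorem 3

Let $\sigma^2=D_{\min}/(4P)$ and $Z^*=X^*+\sigma N$. The algorithm draws $\mathsf R(Z^*,\sigma)$ and outputs it if it lies within distance $\sigma(\sqrt n+c)$ of $Z^*$. Otherwise it outputs $Z^*$. The triangle inequality in $L^2$ gives $\mathbb E\|\hat X-X^*\|^2\le\sigma^2(2\sqrt n+c)^2$. Together with (1), this is the distortion bound.

Let $Z=X+\sigma N$ and $E=X-X^*$. Since $\mathbb E[E|Y]=0$,
$$p_Z(z)-p_{Z^*}(z)=\mathbb E\big[\varphi_\sigma(z-X^*-E)-\varphi_\sigma(z-X^*)+\langle E,\nabla\varphi_\sigma(z-X^*)\rangle\big].$$
The second derivative of $\varphi_\sigma$ along a vector $e$ has $L^1$ norm $\|e\|^2\sigma^{-2}\,\mathbb E|G^2-1|$, where $G\sim\mathcal N(0,1)$ and $\mathbb E|G^2-1|<1$. Taylor's formula with integral remainder therefore gives
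$$d_{\rm TV}(p_Z,p_{Z^*})\le \frac{D_{\min}}{4\sigma^2}=P.$$

It follows that $(\mathsf R(Z^*,\sigma),Z^*)$ is within $P+\eta$ of $(X,Z)$ in total variation. Applied to $(X,Z)$, the output rule returns $X$ unless $\|N\|>\sqrt n+c$. By (F1), this has probability at most $e^{-c^2/2}$. ∎

## Appendix C: Proof of Theorem 4

We first show that an assistant who knows the original image could select a good candidate from each list. We then show that minimizing (2) does almost as well.

### C.1 Parameters

Choose $\delta>0$ so that $6\sqrt\delta\le\varepsilon$ and $(1+5\sqrt\delta)(1+2\delta)(1+3\delta)\le1+\varepsilon$. For $j\ge0$, put
$$\kappa=\frac{\ln T}{1+3\delta},\qquad r_j^2=\delta(1+\delta)^jD_{\min},\qquad \sigma_j^2=\frac{r_j^2}{2\kappa}.$$
Let $J$ be the least integer with $r_J^2\ge D_{\min}/\delta$. It depends only on $\delta$. Set
$$M=\lceil e^{(1+2\delta)\kappa}\rceil,\qquad B=\Big\lceil\frac{J+1}\delta\Big\rceil,\qquad Q=\Big\lceil\frac{\ln 2k}{\delta^2}\Big\rceil,\qquad \eta_0=\frac\delta{(J+1)B},$$
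$$V=\Big(1+\sqrt{(1+2\delta)n/\kappa}\Big)^2D_{\min},\qquad\lambda=V/\sqrt\delta .$$

To build the list for $y$, draw $M$ independent points $z=x^*(y)+\sigma_jN$ for each $j\le J$. At each point, call $\mathsf R(z,\sigma_j)$ independently $B$ times. The list consists of these outputs and $x^*(y)$.

The algorithm makes $O_{\delta,k}(M)$ queries, including observer and training queries. Since $M=\lceil T^{(1+2\delta)/(1+3\delta)}\rceil$, this is at most $T$ for large $T$.

### C.2 The list contains a good candidate

**Lemma 4.** *For $\eta\le\eta_0$ and $T$ large in terms of $\delta$, there is a random element $\tilde X$ of the list for $Y$, possibly depending on $X$, such that*
$$d_{\rm TV}(p_X,p_{\tilde X})\le4\delta,\qquad \mathbb E\|\tilde X-X^*\|^2\le V.$$

*Proof.* Define the *level* of a pair $(x,y)$ as the least $j\ge0$ with $\|x-x^*(y)\|\le r_j$. Let $L$ be the level of $(X,Y)$. Markov's inequality gives $\mathbb P(L>J)\le\delta$. Also $r_L^2\le r_0^2+(1+\delta)\|X-X^*\|^2$, so $\mathbb Er_L^2\le(1+2\delta)D_{\min}$.

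*A reference image.* Let $Z=X+\sigma_LN$. Draw $X'$ from $p_{X|Z,L}$, independently of $(X,Y)$ given $(Z,L)$. Then $X'\sim p_X$. As in the proof of the 3 dB bound [1],
$$\mathbb E\|X'-X\|^2=2\,\mathbb E\big\|X-\mathbb E[X|Z,L]\big\|^2\le2\,\mathbb E\|X-Z\|^2\le(1+2\delta)\frac n\kappa D_{\min}.$$
The triangle inequality gives $\mathbb E\|X'-X^*\|^2\le V$. On the event $L\le J$, we now imitate this draw using only the list.

*Selecting $X'$ given $Z$.* Suppose $L=j$ and $Z=z$. Draw $B$ independent images from the posterior of $X$ given $X+\sigma_jN=z$. Degrade each with a fresh use of $p_{Y|X}$, and keep the first whose pair has level $j$. A kept image has distribution proportional to
$$p_X(dx)\,\mathbb P(L=j|X=x)\,\varphi_{\sigma_j}(z-x),$$
which is $p_{X|Z,L}(\cdot|z,j)$.

Let $f_j$ be the density of $X+\sigma_jN$, and let $\beta_j(z)$ be the probability that one draw has level $j$. The pair $(Z,L)$ has density $f_j(z)\beta_j(z)$. Thus the probability that $L\le J$ and no image is kept is
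$$\sum_{j\le J}\int f_j\beta_j(1-\beta_j)^B\,dz\le\frac{J+1}B\le\delta .$$
Since $\beta_j\le1$, replacing the $B$ exact draws by calls to $\mathsf R(z,\sigma_j)$ changes the joint distribution by at most $(J+1)B\eta\le\delta$ in total variation.

*Selecting $Z$.* We use rejection sampling, as in channel simulation [15]. Condition on $(X,Y)$ with $L=j\le J$. The $M$ noisy points at level $j$ have density $g_0=\varphi_{\sigma_j}(\cdot-X^*)$, whereas $Z$ has density $g_1=\varphi_{\sigma_j}(\cdot-X)$. Put $\Gamma=e^{(1+\delta)\kappa}$. Accept each point with probability $\min\{1,g_1/(\Gamma g_0)\}$, and keep the first accepted point.

Under $g_1$, the variable $\ln(g_1/g_0)$ is $\mathcal N(\mu,2\mu)$, where $\mu=\|X-X^*\|^2/2\sigma_j^2\le\kappa$. Hence
$$\int\min\{g_1,\Gamma g_0\}\ge1-\theta,\qquad\theta=e^{-\delta^2\kappa/4}.$$
The kept point has density proportional to $\min\{g_1,\Gamma g_0\}$, so it is within $\theta$ of $g_1$ in total variation. No point is accepted with probability at most $\exp(-(1-\theta)M/\Gamma)$. Since $M/\Gamma\ge e^{\delta\kappa}$, these two errors sum to at most $\delta$ for large $T$.

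*Combining the selections.* Select a noisy point as above, and then select among its $B$ denoised outputs. The first selection does not look at those outputs, so they remain independent calls to $\mathsf R$. Call the result $X''$, setting $X''=X^*$ if $L>J$ or a selection fails. Then $X''$ is in the list. The laws $\nu''$ of $(Y,X'')$ and $\nu'$ of $(Y,X')$ differ by at most $4\delta$ in total variation.

Finally, let $\nu=\nu'\wedge\nu''$ be their common part. Set $\tilde X=X''$ with probability $\frac{d\nu}{d\nu''}(Y,X'')$, and $\tilde X=X^*$ otherwise. The retained part has law $\nu\le\nu'$ and mass at least $1-4\delta$. The remaining part contributes nothing to $\mathbb E\|\tilde X-X^*\|^2$. Both claims follow. ∎

### C.3 Completing the proof

Apply Lemma 4 independently to the $Q$ lists, obtaining $\tilde X_1,\dots,\tilde X_Q$. For each $h$, the average $\frac1Q\sum_i(h(\tilde X_i)-h(X_i^\circ))$ has mean at most $4\delta$ in absolute value. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $1/(2Q)$. The expected largest absolute deviation over the $k$ observers is therefore at most $\sqrt{\ln(2k)/Q}\le\delta$. These selections are feasible in (2), so
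$$\mathbb E\min\Phi\le V+5\delta\lambda .$$

The position of the input is uniform and independent of $(Y_1,\dots,Y_Q)$, the lists, and the clean images. Thus $(Y,\hat X)$ is distributed as a uniformly chosen pair $(Y_i,\hat x_i)$. By Jensen's inequality,
$$\mathbb E\|\hat X-X^*\|^2+\lambda\,d_{\mathcal H}(p_X,p_{\hat X})\le\mathbb E\min\Phi\le(1+5\sqrt\delta)V .$$
It follows that $d_{\mathcal H}\le\sqrt\delta+5\delta\le\varepsilon$. Since $V\le(1+2\delta)(1+3\delta)\big(1+\sqrt{n/\ln T}\big)^2D_{\min}$, the distortion bound follows from the choice of $\delta$. ∎
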